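# Disaggregating Asynchronous Federated Learning with Periodic Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In AsyPFL (Ma et al. (2022)), client $k$ uploads every $\pi_kE$ steps, and simultaneous uploads are added together. We ask how much this summation hides when the integer staleness indicators $\pi_k$ of the $M$ clients are distinct. Our measure is the factor by which summation raises the minimax error of reconstructing local models from noisy global models. For least squares, we determine how large this factor can be over all choices of indicators. It is asymptotically $e^\gamma\log\log M$ for the most exposed client, $e^{2\gamma}\zeta(2)^{-1}(\log\log M)^2$ for the average client, and $(2\zeta(2))^{-1}(\log M)^2$ for the best hidden client. For arbitrary linear combinations of clients it is $M^{o(1)}$, and we find the sharp exponent. These are extremal theorems for the inverse of the matrix $\gcd(m,n)/\sqrt{mn}$ on arbitrary sets of integers. We also give an explicit attack for general smooth losses with stochastic gradients.

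**Keywords:** Asynchronous federated learning; Secure aggregation; GCD matrices

## 1. Introduction

Personalized federated learning keeps each client's data and personal model on its device. The global model depends only on sums of updates, and secure aggregation can conceal the summands even from the server (Bonawitz et al. (2017)).

To accommodate irregular clients, Ma et al. (2022) give each client a staleness indicator $\pi_k$ and the schedule $\Pi_k=\{0,\pi_kE,2\pi_kE,\dots\}$. The indicator is tuned to the client's speed and data size, so it varies across clients.

However, a personal period also identifies its owner. The sum formed at step $tE$ contains exactly the clients with $\pi_k\mid t$. If updates are constant and periods are distinct, these sums give a triangular system for the updates. This does not settle the privacy question, because inverting such a system can amplify noise exponentially. We therefore ask: *can the staleness indicators be chosen so that a large population still hides its members?*

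We show that distinct indicators provide very little cover, and our contributions are threefold. First, we reduce the question to the inverse of a GCD matrix and find sharp bounds for the most exposed, average and best hidden client. They depend only on $M$, however large the periods are.

Second, we determine the least possible smallest eigenvalue of this matrix, including the constant in the exponent. This controls every linear combination of clients, and shows that our bounds apply after a short training horizon.

Finally, for smooth and possibly non-convex losses, we give an estimator whose error bound is within polylogarithmic factors of the bound for reading the target's uploads directly.

## 2. Related Work

**Leakage from Repeated Aggregation.** Lam et al. (2021) recover individual updates from sums with changing participants. So et al. (2023) prove that random selection reveals constant updates within $O(M)$ rounds, and prevent this by selecting clients in fixed batches. The preprint arXiv:2612.15990 studies when noisy batch sums reveal more than their average. These works do not bound noise amplification over periodic schedules.

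**GCD Matrices.** Extremal problems for $(\gcd(m,n)^2/mn)^a$ on arbitrary sets begin with Gál (1949), whose constant at $a=1$ was found by Lewko and Radziwiłł (2017). Our case is the critical exponent $a=1/2$. Its *largest* eigenvalue was studied by Aistleitner et al. (2015) and Bondarenko and Seip (2017), and the sharp exponent is due to de la Bretèche and Tenenbaum (2019).

For the *smallest* eigenvalue, Lindqvist and Seip (1998) give sharp bounds when $a>1$. Other estimates concern particular sets or depend on their elements (Hong and Loewy (2004); Mattila and Haukkanen (2013)). At $a=1/2$, the best earlier bound we know that depends only on $M$ comes from bounding the Poisson kernel of Aistleitner et al. pointwise. It bounds the norm of the inverse by $\exp(O(\sqrt{M/\log M}))$.

We borrow several tools: that Poisson representation, the high-moment method of Lewko and Radziwiłł, Gál's sets of divisors, and the diagonalization of Selberg (1947). Our construction for Theorem 4 adapts the weights of Bondarenko and Seip and the two-sided sets of de la Bretèche and Tenenbaum.

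## 3. Periodic Disaggregation (PerDis)

### 3.1. PerDis: Preliminaries and Problem Formulation

**Notations.** There are $M\ge2$ clients with weights $\alpha_k>0$ and losses $F_k$ on $\mathbb R^{d_0}$. We write $p_1<p_2<\cdots$ for the primes and $v_p$ for the $p$-adic valuation. The Möbius, Euler and divisor functions are $\mu,\varphi,d$, and $\gamma$ is Euler's constant. Let $\ell=\log M$, $\ell_2=\log\ell$ and $\ell_3=\log\ell_2$. Constants $C,c>0$ are absolute, and $o(1)$ refers to $M\to\infty$.

Call step $tE$ *slot* $t$. The aggregation rule of AsyPFL, with optional release noise, is

$$\omega_t=\omega_{t-1}+\sum_{k:\,\pi_k\mid t}\alpha_k\Delta_{k,t}+\sigma Z_t,\qquad t=1,\dots,T.\tag{1}$$

Here $\Delta_{k,t}$ is the displacement produced by $\pi_kE$ local steps of size $\eta$ from $\omega_{t-\pi_k}$, and the $Z_t$ are independent standard Gaussian vectors. A passive observer sees $\omega_0,\dots,\omega_T$ and knows the hyperparameters.

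**Assumption 1** *(Distinct indicators) The $\pi_k$ are distinct positive integers. We write $S=\{\pi_1,\dots,\pi_M\}$.*

**Assumption 2** *(Least squares) $F_k(\omega)=\frac12(\omega-\omega_k^*)^\top H_k(\omega-\omega_k^*)$, with known $0\prec H_k\preceq I/\eta$ and unknown $\omega_k^*\in\mathbb R^{d_0}$. Gradients are exact and $\sigma>0$.*

Under Assumption 2, $\Delta_{k,t}=A_k(\omega_k^*-\omega_{t-\pi_k})$, where $A_k=I-(I-\eta H_k)^{\pi_kE}$ is invertible. Hence $\theta_k=\alpha_kA_k\omega_k^*$ determines the local optimum. Given $\omega_0$, observing the global models is equivalent to observing

$$Y_t:=\omega_t-\omega_{t-1}+\sum_{k:\,\pi_k\mid t}\alpha_kA_k\omega_{t-\pi_k}=\sum_{k:\,\pi_k\mid t}\theta_k+\sigma Z_t.\tag{2}$$

The *hiding factor* of a combination $\sum_kc_k\theta_k$ is a ratio of two minimax mean squared errors. The numerator is the error under (2). The denominator is the error when every upload is released separately with noise level $\sigma$. Define

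$$G_S=\left(\frac{\gcd(m,n)}{\sqrt{mn}}\right)_{m,n\in S},\qquad V_n(S)=(G_S^{-1})_{nn}.$$

**Proposition 1** *Under Assumptions 1 and 2, let $z_k=c_k\sqrt{\pi_k}$ with $z\ne0$, and suppose $\delta:=\|G_S^{-1}\|\sum_k\pi_k/T<1$. The hiding factor of $\sum_kc_k\theta_k$ lies between $\frac{1-\delta}{1+\delta}$ and $\frac1{1-\delta}$ times $z^\top G_S^{-1}z/\|z\|^2$.*

Thus $V_n(S)$ is the long-run hiding factor of the client with period $n$. For a single client, the denominator is also the error of an observer who already knows everyone else's data.

For general losses we replace Assumption 2 by the following.

**Assumption 3** *(Smooth losses near convergence) Each $F_k$ is $L$-smooth, and $\sigma=0$. The stochastic gradient errors are pairwise orthogonal in $L^2$, with second moments at most $\sigma_g^2$. For a fixed point $\bar\omega$, all local iterates at steps $\tau\ge TE/4$ satisfy $\mathbb E\|\omega_k^\tau-\bar\omega\|^2\le D^2$.*

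The orthogonality holds when gradients are unbiased and samples are drawn independently.

### 3.2. PerDis: Algorithm

Under Assumption 2, the observer applies least squares to (2). Under Assumption 3, it uses Algorithm 1, which needs no knowledge of the losses. The algorithm first sieves out the slots containing a client whose period does not divide the target's. It then cancels the remaining non-target clients by Möbius inversion.

> **Algorithm 1** PerDis for client $k$, with $n=\pi_k$.
>
> 1. For each $l\ne k$, choose a witness prime $p$. If $\pi_l\nmid n$, require $v_p(\pi_l)>v_p(n)$. Otherwise require $v_p(\pi_l)<v_p(n)$. Let $Q$ be the product of the distinct witnesses.
> 2. For each $b\mid\gcd(n,Q)$, let $I_b$ be the set of slots $t=(n/b)j\in(T/2,T]$ with $\gcd(j,Q)=1$.
> 3. Return
> $$\hat g_k=\frac1{\eta En\alpha_k}\sum_{b\mid\gcd(n,Q)}\frac{\mu(b)}{|I_b|}\sum_{t\in I_b}(\omega_{t-1}-\omega_t).$$

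### 3.3. PerDis: Theoretical Analysis

All suprema below range over sets $S$ of $M$ positive integers. We start with the protection that can be promised to every client at once.

**Theorem 1** *Let $N=\lfloor\log M/\log2\rfloor$. Every $S$ satisfies*

$$\min_{n\in S}V_n(S)\le\prod_{j\le N}\frac{p_j}{p_j-1},$$

*with equality when $S$ is the set of divisors of $p_1\cdots p_N$. Moreover,*

$$\sup_S\min_{n\in S}V_n(S)=(e^\gamma+o(1))\log\log M.$$

A designer might give up on a few clients to protect the others. The next two theorems determine how much this can achieve.

**Theorem 2** *The average hiding factor satisfies*

$$\sup_S\frac1M\sum_{n\in S}V_n(S)=\left(\frac{e^{2\gamma}}{\zeta(2)}+o(1)\right)(\log\log M)^2.$$

**Theorem 3** *The largest individual hiding factor satisfies*

$$\sup_S\max_{n\in S}V_n(S)=\left(\frac1{2\zeta(2)}+o(1)\right)(\log M)^2.$$

Combinations of many clients can be hidden better than individuals, although never by a fixed power of $M$.

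**Theorem 4** *The largest hiding factor of a linear combination satisfies*

$$\sup_S\|G_S^{-1}\|=\exp\left((2\sqrt2+o(1))\sqrt{\frac{\log M\,\log\log\log M}{\log\log M}}\right).$$

By Theorem 4, $\delta=o(1)$ in Proposition 1 once $T\ge M^\epsilon\sum_k\pi_k$, for any fixed $\epsilon>0$. The observer therefore need not wait for the schedule to repeat. Table 1 collects the results.

Table 1: Bounds on hiding factors that hold for all sets of $M$ distinct indicators.

| Quantity | Source | Bound | Asymptotically sharp |
|---|---|---|---|
| Any combination | Pointwise kernel bound | $\exp(O(\sqrt{M/\log M}))$ | × |
| Any combination | Theorem 4 | $\exp((2\sqrt2+o(1))\sqrt{\ell\ell_3/\ell_2})$ | ✓ (exponent) |
| Best hidden client | Theorem 3 | $\sim\ell^2/(2\zeta(2))$ | ✓ |
| Average client | Theorem 2 | $\sim e^{2\gamma}\ell_2^2/\zeta(2)$ | ✓ |
| Most exposed client | Theorem 1 | $\sim e^\gamma\ell_2$ | ✓ |

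Next, we show that the sampling noise of the other clients also provides little cover.

**Theorem 5** *Under Assumptions 1 and 3, let $\kappa=\max_l\alpha_l/\alpha_k$. If $T\ge C\pi_kM\log M$, then Algorithm 1 satisfies*

$$\left(\mathbb E\|\hat g_k-\nabla F_k(\bar\omega)\|^2\right)^{1/2}\le C\kappa\left(\frac{\sigma_g\log M}{\sqrt{TE}}+LD\log^2M\right).$$

For comparison, averaging the target's own uploads gives the bound $C(\sigma_g/\sqrt{TE}+LD)$. We do not claim that the logarithms in Theorem 5 are optimal. All proofs are in the supplemental material.

## 4. Examples and Discussion

### 4.1. Concrete Schedules

By Theorem 1, among 100 clients with distinct indicators, one has a long-run hiding factor below $5.22$. Among a million, one has a factor below $7.72$.

For $S=\{1,\dots,M\}$, Equation (4) below gives $V_n=n\sum_{m\le M/n}\mu(m)^2/\varphi(nm)$. In particular, $V_1\sim\log M$, and $V_n=n/\varphi(n)$ for $n>M/2$. The schedules we use to prove sharpness have much larger periods.

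### 4.2. Effects of Ties and Offsets

Clients with equal indicators enter (2) only through their sum, so their individual models cannot be identified. Theorems 1–4 then apply to these sums, with $M$ the number of distinct indicators. Rounding indicators to shared values is thus a defense, in line with the batching of So et al. (2023).

Requiring many uploads per slot is not enough. A large group with indicator 1 meets that requirement, yet counts as a single client in (2).

The common starting time of the schedules $\Pi_k$ is essential to our bounds. Suppose one client uploads in every slot and the others upload at $t\equiv2^{j-1}\pmod{2^j}$, for $1\le j<M$. These progressions are disjoint and miss only the multiples of $2^{M-1}$. The first client then has long-run hiding factor $2^{M-1}$.

## 5. Conclusion

We determined how much the aggregation rule of AsyPFL can hide when its staleness indicators are distinct. For least squares, no client gains more than a factor of order $\log^2M$, and some client gains at most order $\log\log M$. The corresponding extremal problems for schedules with offsets are left open.

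## Supplemental Material

### A. Preliminaries and Proof of Proposition 1

We use the prime number theorem and Mertens' estimates

$$\prod_{p\le y}\frac p{p-1}\sim e^\gamma\log y,\qquad\prod_{p\le y}\frac{p+1}{p-1}\sim\frac{e^{2\gamma}}{\zeta(2)}\log^2y.$$

For a positive rational $s=a/b$ in lowest terms, let $h(s)=ab$. The $(m,n)$ entry of $G_S$ is $h(m/n)^{-1/2}$. This defines $G_S$ for finite sets of positive rationals and is invariant under dilation. The suprema are therefore unchanged if we allow such sets.

**Poisson representation.** For weights $0\le\rho_p<1$, let $K_\rho(m,n)=\prod_p\rho_p^{|v_p(m/n)|}$, with $0^0=1$. The choice $\rho_p=p^{-1/2}$ gives $G_S$. On the torus indexed by the primes occurring in $S$, with normalized measure, put

$$\chi_s(z)=\prod_pz_p^{v_p(s)},\qquad P_\rho(z)=\prod_p\frac{1-\rho_p^2}{|1-\rho_pz_p|^2}.$$

Then $K_\rho(m,n)=\int\chi_m\bar\chi_nP_\rho$, so $K_\rho$ is positive definite. For convex $\psi$,

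$$\frac1M\operatorname{tr}\psi(K_\rho)\le\int\psi(P_\rho).\tag{3}$$

Indeed, orthonormal eigenvectors give orthonormal functions $\Phi_j\in\operatorname{span}\{\chi_s:s\in S\}$ with $\lambda_j=\int P_\rho|\Phi_j|^2$ and $\sum_j|\Phi_j|^2=M$ pointwise. Apply Jensen's inequality for each $j$ and sum. This is the usual Berezin–Lieb argument.

**Gram representation.** Let $(f_r)$ be an orthonormal family indexed by the positive rationals. Write $r\sqsubseteq s$ if the numerator and denominator of $r$ divide those of $s$, respectively. The map $h$ is a bijection from $\{r:r\sqsubseteq s\}$ to the divisors of $h(s)$. Define

$$e_s=h(s)^{-1/2}\sum_{r\sqsubseteq s}\sqrt{\varphi(h(r))}\,f_r.$$

Since $\sum_{m\mid n}\varphi(m)=n$, for reduced fractions $s=a/b$ and $s'=a'/b'$ we get

$$\langle e_s,e_{s'}\rangle=\frac{\gcd(a,a')\gcd(b,b')}{\sqrt{aba'b'}}=h(s/s')^{-1/2}.$$

Call $S$ *closed* if $r\sqsubseteq s\in S$ implies $r\in S$. For closed $S$, Möbius inversion gives $f_s=\sum_{r\in S}W_{sr}e_r$, and hence

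$$G_S^{-1}=W^\top W,\qquad W_{sr}=\mathbf 1[r\sqsubseteq s]\,\mu\!\left(\frac{h(s)}{h(r)}\right)\sqrt{\frac{h(r)}{\varphi(h(s))}}.\tag{4}$$

For any $S$ and any vectors $(e_s)$ with Gram matrix $G_S$, projection onto their span gives

$$b^\top G_S^{-1}b=\min\{\|w\|^2:\langle w,e_s\rangle=b_s\text{ for all }s\in S\}.\tag{5}$$

In particular, enlarging $S$ cannot decrease $V_n(S)$ or $\|G_S^{-1}\|$.

**Boxes.** For $J\ge2$, let $\mathcal B(N,J)$ be the set of the $J^N$ divisors of $(p_1\cdots p_N)^{J-1}$. Its matrix is the Kronecker product of the matrices $(p^{-|i-j|/2})_{0\le i,j<J}$ over $p\le p_N$. The inverse of each factor is tridiagonal. Its two end diagonal entries are $p/(p-1)$, and the others are $(p+1)/(p-1)$.

**Proof of Proposition 1.** Equation (2) is a Gaussian linear model with design $X_{tk}=\mathbf 1[\pi_k\mid t]$, so $(X^\top X)_{kl}=\lfloor T/\operatorname{lcm}(\pi_k,\pi_l)\rfloor$. Let $\tilde G_{kl}=\sqrt{\pi_k\pi_l}\,(X^\top X)_{kl}/T$.

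The $(k,l)$ entry of $\tilde G-G_S$ has modulus at most $\sqrt{\pi_k\pi_l}/T$. Therefore $\|\tilde G-G_S\|\le\sum_k\pi_k/T$, which gives $(1-\delta)G_S\preceq\tilde G\preceq(1+\delta)G_S$.

Least squares is minimax in a Gaussian linear model with unrestricted parameters. Its risk here is $d_0\sigma^2z^\top\tilde G^{-1}z/T$. With separate releases, the minimax risk is $d_0\sigma^2\sum_kc_k^2/\lfloor T/\pi_k\rfloor$. Since $\pi_k/T\le\delta$, this lies between $1$ and $1/(1-\delta)$ times $d_0\sigma^2\|z\|^2/T$. Dividing proves the claim. ∎

### B. Proof of Theorem 1

**Upper bound.** Choose a prime $p$ whose valuation is not constant on $S$. The elements of smallest valuation and those of largest valuation form disjoint sets. Let $S'$ be the smaller one and $i$ its valuation, so that $|S'|\le|S|/2$. We claim that

$$V_n(S)\le\frac p{p-1}V_n(S')\qquad(n\in S').\tag{6}$$

Write $s=p^{v_p(s)}\bar s$, and let $\rho=p^{-1/2}$ and $x_j=e_{p^j}$. The vectors $x_{v_p(s)}\otimes e_{\bar s}$ have Gram matrix $G_S$. Put

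$$w_1=\frac{x_i-\rho x_{i\pm1}}{1-\rho^2},$$

where the sign points toward the other valuations. Since $\langle x_j,x_{j'}\rangle=\rho^{|j-j'|}$, we have $\langle w_1,x_j\rangle=\mathbf 1[j=i]$ for every valuation $j$ occurring in $S$. Also $\|w_1\|^2=p/(p-1)$.

By (5), there is $w_2$ with $\|w_2\|^2=V_n(S')$ and $\langle w_2,e_{\bar s}\rangle=\mathbf 1[s=n]$ for $s\in S'$. The vector $w_1\otimes w_2$ is feasible in (5) for $V_n(S)$, which proves (6).

Repeat this step until one element remains. There are at most $N$ steps, and they use distinct primes. A singleton has $V=1$ and $p/(p-1)$ is decreasing, so the bound follows.

**Lower bound.** Every element of $\mathcal B(N,2)$ attains equality. For general $M$, let $N'$ be maximal with $6^{N'}\le M$. Since $2^{N'}$ and $3^{N'}$ are coprime, $M=a2^{N'}+b3^{N'}$ for some integers $a,b\ge0$. Take a disjoint union of $a$ dilates of $\mathcal B(N',2)$ and $b$ dilates of $\mathcal B(N',3)$. By monotonicity, every element has

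$$V_n\ge\prod_{j\le N'}\frac{p_j}{p_j-1}\sim e^\gamma\ell_2.$$

The upper bound has the same asymptotic value. ∎

### C. Proof of Theorem 2

Assume $\ell\ge4$. For $y\ge\ell$, let $G^{(y)}=K_\rho$ with $\rho_p=p^{-1/2}\mathbf 1[p\le y]$. This matrix is obtained from $G_S$ by zeroing the entries for which $m/n$ involves a prime above $y$.

**Step 1: large primes contribute little.** We show that

$$\frac1M\|G_S-G^{(y)}\|_F^2\le C(\log y)^2\sqrt{\ell/y}.\tag{7}$$

Let $\Lambda=\sqrt{y/\ell}\ge1$. Set $\rho'_p=1/p$ for $p\le y$, and $\rho'_p=\Lambda/p\le1/4$ for $p>y$. The square of each zeroed entry is $1/h(m/n)\le K_{\rho'}(m,n)/\Lambda$. Hence the left side of (7) is at most $\mathbf 1^\top K_{\rho'}\mathbf 1/(M\Lambda)\le\|K_{\rho'}\|/\Lambda$.

For $\rho\le1/2$, the function $-2\log|1-\rho z|$ has mean zero on the circle and modulus at most $4\rho$. By Hoeffding's lemma, the $q$-th moment of the corresponding Poisson factor is at most $e^{8q^2\rho^2}$. We use this for $p>y$, and the pointwise bound $(p+1)/(p-1)$ for $p\le y$. Since $\sum_{p>y}(\rho'_p)^2\le2/\ell$, Equation (3) with $\psi(x)=x^\ell$ gives

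$$\|K_{\rho'}\|^\ell\le Me^{16\ell}\prod_{p\le y}\left(\frac{p+1}{p-1}\right)^\ell.$$

Thus $\|K_{\rho'}\|\le C\log^2y$, which proves (7).

**Step 2: small eigenvalues are rare.** Let $\lambda_j$ and $\lambda_j^{(y)}$ be the ordered eigenvalues of $G_S$ and $G^{(y)}$. By (3),

$$\frac1M\sum_j\frac1{\lambda_j^{(y)}}\le\prod_{p\le y}\frac{p+1}{p-1},\qquad\frac1M\sum_j\frac1{(\lambda_j^{(y)})^2}\le\prod_{p\le y}\frac{p^2+4p+1}{(p-1)^2}\le C\log^6y.\tag{8}$$

By the Hoffman–Wielandt inequality, (7) also bounds $M^{-1}\sum_j(\lambda_j-\lambda_j^{(y)})^2$.

For $u\ge1$, let $\Psi(u)$ be the fraction of indices with $1/\lambda_j>u$. Each such index has $\lambda_j^{(y)}<2/u$ or $|\lambda_j-\lambda_j^{(y)}|>1/u$. Markov's inequality with $y=\ell u^8$ gives

$$\Psi(u)\le Cu^{-2}\log^6y+Cu^2(\log y)^2\sqrt{\ell/y}\le Cu^{-2}\log^6(\ell u^8).$$

For $U=\ell_2^7$, it follows that $\int_U^\infty\Psi(u)\,du=O(1/\ell_2)$.

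**Step 3: upper bound.** We have

$$\frac1M\operatorname{tr}G_S^{-1}=\frac1M\sum_j\min(1/\lambda_j,U)+\int_U^\infty\Psi(u)\,du.$$

The function $\min(1/x,U)$ is $U^2$-Lipschitz on $(0,\infty)$. Now take $y=\ell\,\ell_2^{64}$. By Cauchy–Schwarz and (7), replacing $\lambda_j$ with $\lambda_j^{(y)}$ changes the first term by at most $CU^2(\log y)\ell_2^{-16}=O(1/\ell_2)$. Then (8) yields

$$\frac1M\operatorname{tr}G_S^{-1}\le\prod_{p\le y}\frac{p+1}{p-1}+o(1)\sim\frac{e^{2\gamma}}{\zeta(2)}\ell_2^2.$$

**Step 4: lower bound.** Let $N$ be maximal with $N^N\le\sqrt M$, so that $\log p_N\sim\ell_2$. The average of $V_n$ on $\mathcal B(N,N)$ is

$$\prod_{p\le p_N}\frac{p+1-2/N}{p-1}\sim\frac{e^{2\gamma}}{\zeta(2)}\ell_2^2,$$

because $N^{-1}\sum_{p\le p_N}1/p\to0$. Take $\lfloor M/N^N\rfloor$ disjoint dilates of this box, and add fewer than $\sqrt M$ further elements to reach size $M$. Monotonicity completes the proof. ∎

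### D. Proof of Theorem 4

We prove Theorem 4 next because Theorem 3 uses it.

**Upper bound.** Théorème 1.2 of de la Bretèche and Tenenbaum (2019) states that

$$\sup_{|S|=M}\|G_S\|=\exp\left((2\sqrt2+o(1))\sqrt{\ell\ell_3/\ell_2}\right).\tag{9}$$

Choose a set $\mathcal P$ of at most $M-1$ primes whose valuations distinguish all elements of $S$. This can be done greedily, since each new prime splits a class of elements not yet distinguished. Let $s'$ be the $\mathcal P$-part of $s$, and let $S'=\{s':s\in S\}$.

Then $G_S$ is the entrywise product of $G_{S'}$ and the Gram matrix of the unit vectors $e_{s/s'}$. Applying the Schur product theorem to $G_{S'}-\lambda_{\min}(G_{S'})I$ gives $\lambda_{\min}(G_S)\ge\lambda_{\min}(G_{S'})$.

Let $P$ be the kernel for $S'$ with $\rho_p=p^{-1/2}$. The factor of $1/P$ at $p$ has Fourier coefficient $\frac{p+1}{p-1}$ at $0$, coefficient $-\frac{\sqrt p}{p-1}$ at $\pm1$, and no others. Its $j$-th coefficient thus has modulus at most $\frac{p+1}{p-1}p^{-|j|/2}$. For $\Phi=\sum_{s\in S'}a_s\chi_s$ with $\|a\|=1$, we obtain

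$$\int\frac{|\Phi|^2}P\le\prod_{p\in\mathcal P}\frac{p+1}{p-1}\sum_{r,s\in S'}|a_r||a_s|G_{S'}(r,s)\le C\ell^2\|G_{S'}\|.$$

Cauchy–Schwarz gives $1\le\int|\Phi|^2P\cdot\int|\Phi|^2/P$. Hence $\|G_S^{-1}\|\le C\ell^2\|G_{S'}\|$, and (9) finishes the upper bound.

**Lower bound.** Suppose $S$ is closed and every $h(s)$ is squarefree. The sign of $W_{sr}$ in (4) is then $\mu(h(s))\mu(h(r))$, so removing the signs does not change $\|W\|$. Since $\varphi(m)\le m$, every nonnegative vector $\xi$ with $\|\xi\|\le1$ satisfies

$$\|G_S^{-1}\|^{1/2}=\|W\|\ge\sum_{s\in S}\sum_{r\sqsubseteq s}\xi_r\xi_s\sqrt{h(r)/h(s)}.\tag{10}$$

Fix $0<\epsilon<1/3$, take $M$ large, and set

$$y=\frac{(1-3\epsilon)\ell\ell_2}{2\ell_3},\quad u_p=\log\frac py,\quad\mathcal P=\{p:\ell_3\le u_p\le\ell_2/\ell_3\},\quad x_p=\frac y{pu_p^2}.$$

Uniformly on $\mathcal P$, we have $\log p\sim\ell_2$, $x_p=o(1)$, $\log(1/x_p)\sim u_p$ and $\sqrt{x_p/p}=o(x_p)$. The prime number theorem gives

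$$\Sigma:=\sum_{p\in\mathcal P}\frac1{pu_p}\sim\frac1{\ell_2}\int_{\ell_3}^{\ell_2/\ell_3}\frac{du}u\sim\frac{\ell_3}{\ell_2}.$$

Let $\Omega$ be the set of products $\prod_{p\in\mathcal P}p^{j_p}$ with $j_p\in\{-1,0,1\}$. Define

$$\operatorname{cost}(s)=\sum_{p\mid h(s)}\log\frac1{x_p},\qquad S=\{s\in\Omega:\operatorname{cost}(s)\le(1-\epsilon)\ell\}.$$

This set is closed. Since $\sum_{p\in\mathcal P}x_p\le y\Sigma/\ell_3=o(\ell)$,

$$|S|\le e^{(1-\epsilon)\ell}\sum_{s\in\Omega}e^{-\operatorname{cost}(s)}=e^{(1-\epsilon)\ell}\prod_{p\in\mathcal P}(1+2x_p)\le M.$$

Take $\xi_s^2=e^{-\operatorname{cost}(s)}/\prod_{p\in\mathcal P}(1+2x_p)$, which is a unit vector on $\Omega$. Extended to all $s\in\Omega$, the sum in (10) equals

$$\Xi=\prod_{p\in\mathcal P}\frac{1+2x_p+2\sqrt{x_p/p}}{1+2x_p},\qquad\text{and}\qquad\log\Xi\sim2\sqrt y\,\Sigma.$$

Dividing its terms by $\Xi$ gives a probability distribution on pairs $(r,s)$. Under it, $p\mid h(s)$ has probability at most $2x_p+2\sqrt{x_p/p}=(2+o(1))x_p$. Therefore

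$$\mathbb E\operatorname{cost}(s)\le(2+o(1))y\Sigma=(1-3\epsilon+o(1))\ell.$$

By Markov's inequality, $s\in S$ with probability at least $\epsilon$. So (10) gives

$$\log\|G_S^{-1}\|\ge2\log(\epsilon\Xi)=\left(2\sqrt{2(1-3\epsilon)}+o(1)\right)\sqrt{\ell\ell_3/\ell_2}.$$

Enlarge $S$ to $M$ elements, clear denominators, and let $\epsilon\to0$. ∎

### E. Proof of Theorem 3

By dilation, we may take the target period to be $1$. Define

$$w_R=\sum_{h(r)\le R}\frac{\mu(h(r))}{\sqrt{\varphi(h(r))}}f_r,\qquad\|w_R\|^2=\sum_{m\le R}\frac{\mu(m)^2d(m)}{\varphi(m)}.$$

The Dirichlet series of the last summand is $\prod_p\left(1+\frac{2p^{-z}}{p-1}\right)=\zeta(1+z)^2H(z)$. The product $H$ converges absolutely near $0$, and $H(0)=\prod_p(1-p^{-2})=1/\zeta(2)$. Karamata's Tauberian theorem gives

$$\|w_R\|^2\sim\frac{\log^2R}{2\zeta(2)}.\tag{11}$$

**Lower bound.** Let $R=M/(1+\ell)$ and $S=\{r:h(r)\le R\}$. This set is closed, and $|S|\le\sum_{m\le R}d(m)\le R(1+\log R)\le M$. By (4), $V_1(S)=\|w_R\|^2$. Enlarge $S$ to $M$ elements and apply (11).

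**Upper bound.** Let $S\ni1$ be any set of size $M$. Fix $\epsilon>0$ and take $R=M^{1+\epsilon}$. We have

$$\langle w_R,e_s\rangle=h(s)^{-1/2}\sum_{m\mid h(s),\ m\le R}\mu(m).$$

This equals $1$ for $s=1$ and vanishes for $1<h(s)\le R$. For $h(s)>R$, the divisor bound $d(m)=m^{o(1)}$ shows that its square is at most $C_\epsilon M^{-1-\epsilon/2}$.

The errors $b_s=\langle w_R,e_s\rangle-\mathbf 1[s=1]$, for $s\in S$, thus satisfy $\|b\|^2\le C_\epsilon M^{-\epsilon/2}$. By (5) and Theorem 4, there is $w'$ with $\langle w',e_s\rangle=b_s$ on $S$ and

$$\|w'\|^2\le\|G_S^{-1}\|\,\|b\|^2=o(1),$$

uniformly in $S$. Now $w_R-w'$ is feasible in (5) for $V_1(S)$. By (11),

$$V_1(S)\le\left((1+\epsilon)^2+o(1)\right)\frac{\ell^2}{2\zeta(2)}.$$

Let $\epsilon\to0$. ∎

### F. Proof of Theorem 5

**The clients present in $I_b$.** For $t\in I_b$, we have $v_p(t)=v_p(n/b)$ when $p\mid Q$, and $v_p(t)\ge v_p(n)$ otherwise. In particular, the sets $I_b$ are disjoint.

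If $\pi_l\nmid n$, its witness prime excludes client $l$ from $I_b$. If $\pi_l\mid n$, then $\pi_l\mid t$ exactly when $\pi_l\mid n/b$. So every slot of $I_b$ contains precisely the clients with $\pi_l\mid n/b$. Their cofactors $(n/b)/\pi_l$ are distinct integers, which gives

$$\sum_{l:\,\pi_l\mid n/b}\pi_l\le\frac nb(1+\ell).\tag{12}$$

**The size of $I_b$.** We use a standard sieve estimate (see Ford (2008)). For $z$ above an absolute constant and $x\ge2z$, at least $cx/\log z$ integers in $(x/2,x]$ have no prime factor up to $z$.

At most $Mx/z$ of these integers share a factor with $Q$. Take $x=Tb/n$ and $z=KM\ell$, with $K$ a large absolute constant. Then $M/z\le c/(2\log z)$, and the hypothesis on $T$ ensures $x\ge2z$. With a smaller $c$, we get

$$|I_b|\ge\frac{cTb}{n\ell}.\tag{13}$$

**The error.** Every update used by the algorithm starts after slot $T/2-n\ge T/4$. By Assumption 3, for $t\in I_b$,

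$$\frac{\omega_{t-1}-\omega_t}{\eta E\alpha_k}=\sum_{l:\,\pi_l\mid n/b}\frac{\alpha_l}{\alpha_k}\pi_l\nabla F_l(\bar\omega)+a_t+\nu_t,$$

where $a_t$ collects the differences $\nabla F_l(\omega_l^\tau)-\nabla F_l(\bar\omega)$ and $\nu_t$ collects the sampling errors. By (12),

$$\|a_t\|_{L^2}\le\kappa LD\,\frac nb(1+\ell),\qquad\mathbb E\|\nu_t\|^2\le\frac{\kappa^2\sigma_g^2}E\,\frac nb(1+\ell).$$

The $\nu_t$ are pairwise orthogonal, since they involve disjoint sets of gradient evaluations.

For $\pi_l\mid n$, the main term of client $l$ enters $\hat g_k$ with the factor $\sum_{b\mid\gcd(n/\pi_l,Q)}\mu(b)$. This is $1$ for $l=k$. It is $0$ for $l\ne k$, because the witness prime divides that gcd. The main terms therefore contribute exactly $\nabla F_k(\bar\omega)$.

The terms $a_t$ contribute an error of $L^2$ norm at most

$$\kappa LD(1+\ell)\prod_{p\mid Q}(1+1/p)\le C\kappa LD\ell^2.$$

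By (13), the terms $\nu_t$ contribute a second moment of at most

$$\frac1{n^2}\sum_b\frac{\kappa^2\sigma_g^2\,n(1+\ell)}{E\,b\,|I_b|}\le\frac{C\kappa^2\sigma_g^2\ell^2}{TE}\sum_{b\ge1}\frac1{b^2}.$$

The triangle inequality in $L^2$ completes the proof. ∎
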